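\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amsthm,amssymb,natbib,algorithm,algorithmic,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eh}{\widehat{\mathbb{E}}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\wb}{\bar w}
\newcommand{\ph}{\hat\pi}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\KL}{KL}

\title{Average-Reward Batch Policy Optimization\\ from State Distribution Correction Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study batch policy optimization for the long-run average reward, when the learner can only
model the ratio between a policy's stationary distribution and the data distribution. Existing
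guarantees also need a value function class, a closure condition, or the contraction that
discounting provides. We show that realizability of the ratios is enough, as long as they are
positive on the data. Only the comparator policy has to be covered. With coverage $C$ and mixing
time $\tau$, our algorithm finds an $\varepsilon$-optimal policy from $O(C\tau^2/\varepsilon^2)$
transitions, times the logarithm of the class sizes. A variant that periodically returns control
to the behavior policy needs only the comparator and the behavior policy to mix. We prove that the
factor $\tau^2$ is optimal and that a realizable critic reduces it to $\tau$. If only the second
moment of the ratio is bounded, the optimal factor is $\tau^4$ up to logarithms. If ratios may
vanish on the data, exponentially many samples are needed.
\end{abstract}

\section{INTRODUCTION}

Many decision processes have no natural end. The management of a chronic disease, a queue or a
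recommendation service is judged by its performance over an indefinite period, and a new policy
must often be chosen from records of the old one. Reweighting whole trajectories is hopeless over
such horizons. The main alternative is to reweight single transitions by the ratio between the
stationary distribution of the new policy and the distribution of the data
\citep{hallak,liu18}.

\citet{liu19} brought this correction to policy optimization. They asked for a method that works
when the data cover one good policy, and handled the other policies with an augmented MDP, in
which leaving the data leads to an absorbing state without reward. Their work leaves two problems
open. First, their convergence theorem takes accurate ratios and an accurate critic as given, and
does not say when these can be learned. Second, as they point out, the absorbing state is useless
for average reward, because an arbitrarily small leak drives the value to zero. For this case they
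suggest assuming full coverage or introducing a discount. But discounting changes the ratio to be
modeled. The discounted ratio depends on the start distribution, and can be complicated or
unbounded when the stationary ratio is neither.

In this paper we address both problems without a critic. The learner receives a policy class and,
for each policy, a finite class of positive functions that contains its stationary ratio. No
structure is assumed on the dynamics, the rewards or the value functions. We give an algorithm
that competes with every policy whose ratio is at most $C$ and whose mixing time is at most
$\tau$. From $n$ transitions, the leading term of its error is $\tau\sqrt{C/n}$, up to the
logarithm of the class sizes. The other policies may leave the data entirely. Their mixing times
enter only through a term of order $1/n$, and not at all if the deployed policy may call the
behavior policy.

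We also determine what is lost by having no critic. The sample complexity is proportional to
$\tau^2$ without a critic and at most proportional to $\tau$ with one. Under the second moment
condition of \citet{liu19}, it is proportional to $\tau^4$ up to logarithms. Positivity of the
ratios holds automatically for softmax policies, and we need no quantitative form of it. Yet the
sample complexity is exponential in $\tau$ when it is dropped.

The main idea concerns the equation that defines the stationary ratio, which must hold for all
test functions. We show that one test function suffices: the clipped logarithm of the candidate
divided by the true ratio. The true ratio is unknown, but it belongs to the class, so each member
can be tried in turn.

\paragraph{Related Work}
Estimators of undiscounted stationary ratios were proposed by \citet{hallak}, \citet{liu18},
\citet{gendice} and \citet{wen}. Finite-sample analyses of ratio methods usually assume a second
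class that contains value functions \citep{uehara,jiang,zhan}, or a class that is closed under the
flow operator \citep{huang23,huang24}. The closest result to ours is by \citet{fore}, who evaluate
a policy under realizability of its discounted ratio alone. Their analysis uses a one-step
contraction in relative entropy, which discounting supplies. A chain that mixes in $\tau$ steps
need not contract at all in one step, and policy optimization must also deal with policies that
are not covered. Realizability of value functions alone is known to be insufficient
\citep{foster,jia}.

For average reward, batch policy optimization has been analyzed with value function models under
coverage of all policies \citep{liao,lee}, and in linear MDPs \citep{gabbianelli}. In the tabular
case, \citet{zurek} obtain guarantees that depend only on the comparator, given data on its
transient states. The optimal tabular dependence on the mixing time is linear \citep{wang}. To our
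knowledge, no earlier guarantee for average-reward policy optimization assumes only realizable
ratios.

We use several classical tools. Pairwise comparison of candidates comes from density estimation
\citep{devroye} and was applied to value functions by \citet{xie}. Clipped likelihood ratios go
back to \citet{huber}. Part (i) of Theorem~\ref{thm:test} is a Cheeger inequality
\citep{lawler,sinclair}. Our lower bounds use the nonreversible walk of \citet{dhn}, whose
quadratic speedup was studied in general by \citet{clp}. They hide part of the state behind random
labels, as do \citet{foster} and \citet{jia}.

\section{PRELIMINARIES}

We consider an MDP with a standard Borel state space, finitely many actions and rewards in
$[0,1]$. We write $x=(s,a)$, and $r(x)$ for the mean reward. A batch consists of $n$ independent
transitions $(x,r,s')$ with $x\sim\nu$. The distribution $\nu$ is arbitrary unless stated
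otherwise. The main example is the stationary distribution of a behavior policy $\mu$.

Let $\Pi$ be a finite class of stationary policies. Each $\pi\in\Pi$ induces a Markov kernel
$P_\pi$ on $\X_\pi=\{(s,a):\pi(a|s)>0\}$. We assume that it has an invariant distribution $d^\pi$,
and set $R^\pi=d^\pi(r)$. Here $q(h)=\int h\,dq$. The norm of a signed measure is
$\norm{q}=\sup_{|h|\le1}q(h)$. The letter $c$ denotes positive absolute constants that may change
between occurrences, and $\lesssim$ hides such a constant.

\begin{definition}
The mixing constant $\tau_\pi$ is the smallest $\tau\ge1$ such that
\begin{equation}\label{eq:mix}
\norm{q-d^\pi}\le\tau\norm{q-qP_\pi}\quad\text{for all distributions $q$ on $\X_\pi$.}
\end{equation}
It is infinite if there is no such $\tau$.
\end{definition}

If $\tau_\pi<\infty$, then $R^\pi$ is the long-run average reward from every start, as one sees by
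applying \eqref{eq:mix} to a time-averaged distribution. The usual \emph{mixing time} is the first
$t$ at which the state distributions from any two starts are within distance $1$. Then
$P_\pi^{t+1}$ halves distances, so
$\norm{q-d^\pi}\le(t+1)\norm{q-qP_\pi}+\frac12\norm{q-d^\pi}$, and $\tau_\pi\le2t+2$.

\begin{assumption}\label{as:real}
For each $\pi\in\Pi$ the learner has a finite class $\W_\pi$ of functions
$\X_\pi\to(0,\infty]$, extended by zero outside $\X_\pi$. It contains a function $w^\pi$ such that
$\nu(w^\pi=\infty)=0$, and $d^\pi=w^\pi\nu$ on $\{w^\pi<\infty\}$.
\end{assumption}

The value $\infty$ marks the part of $d^\pi$ that lies outside the data. When $\mu$ is known, a
class $\W$ of state ratios, as in \citet{liu19}, gives
$\W_\pi=\{w(s)\pi(a|s)/\mu(a|s):w\in\W\}$.

Positivity of $w^\pi$ says that the logged states are not transient under $\pi$. It holds whenever
$\nu$ is stationary for a policy $\mu$ with finite mixing time, and $\pi$ gives positive
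probability to every action of $\mu$. Indeed, a set of states that is null for $d^\pi$ then
remains null after any number of steps of $\mu$ from $d^\pi$, so it is null for $\nu$.

For $C,\sigma,\tau\ge1$ we compete with the following subsets of $\Pi$, which the learner does not
know:
\[
\Pi_\infty(C,\tau)=\{\pi: d^\pi(w^\pi>C)=0,\ \tau_\pi\le\tau\},\qquad
\Pi_2(\sigma,\tau)=\{\pi: d^\pi(w^\pi)\le\sigma^2,\ \tau_\pi\le\tau\}.
\]
In both cases $d^\pi=w^\pi\nu$. In the second, $\sigma^2$ bounds the second moment of $w^\pi$
under $\nu$.

\section{A STATIONARITY TEST WITHOUT A CRITIC}

Fix a policy with kernel $P$ and invariant distribution $d^*$. A bounded candidate ratio $w$
defines a measure $d=w\nu$. We write $\E_d$ for integration against $d(dx)P(x,dx')$, and $f'$ for
$f(x')$. The measure $d$ is invariant exactly when $\E_d[f-f']=0$ for every bounded $f$
\citep{liu18}. A finite sample cannot check every $f$. The role of a critic class is to supply the
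one $f$ that matters for the reward.

\paragraph{Constructing a test function}
We build $f$ from the ratios themselves. Let $Y$ be a function with values in $[-\infty,\infty)$,
which will be the logarithm of the candidate divided by a rival. For a center $y\in\mathbb R$ and
a scale $\lambda\in(0,1]$, define
\[
f=\clip\Big(\frac{Y-y}{\lambda}\Big),\qquad
N=\E_d[f-f'],\qquad V=\E_d[(f-f')^2],\qquad M=\E_d[f^2],
\]
where $\clip$ is the projection onto $[-1,1]$. If the candidate is the true ratio, then $d=d^*$.
If the rival is the true ratio, then $d=e^Yd^*$.

\begin{theorem}\label{thm:test}
Let $d$ be a finite measure.
\begin{enumerate}[label=(\roman*),nolistsep]
\item Suppose that $d=d^*$, that the mixing constant is at most $\tau$, and that $d^*(Y>y)$ and
$d^*(Y<y)$ are at most $3/4$. Then $N=0$ and $M\le16\tau^2V$.
\item If $d=e^Yd^*$, then $N\ge\lambda V/5$.
\item If $d=e^Yd^*$ and $\lambda=1$, then there is a finite measure $q$ with
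\[
\norm{q-d}\le3\,\E_d|f|,\qquad \norm{q-qP}\le11\sqrt{MV}+6V .
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:test}. By (i), the true ratio satisfies two conditions against
every rival. By (ii), a candidate that nearly satisfies them against the true ratio has small $V$,
and therefore small $M$. By (iii), it is then close to a measure that is nearly invariant for
\emph{all} test functions. Parts (ii) and (iii) assume neither mixing nor coverage.

\paragraph{Policies that leave the data}
An uncovered policy may have almost all of its stationary mass outside the data. Its ratio is then
tiny on the data, and $Y$ is huge. Centering $Y$ at a median removes this unknown scale, which is
why we need no lower bound on the ratios. The conclusion of (iii) is that the policy, started from
$d$, stays close to $d$ for a long time. This bound on the rate of leakage takes the place of the
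absorbing state.

\section{ALGORITHM: ROPO}\label{sec:alg}

Algorithm~\ref{alg} applies the test to every candidate and every rival. It uses two independent
batches of size $n$. The first, $\D_1$, sets the centers. For each $\pi$ we complete each
transition in the second, $\D_2$, to a pair $x'=(s',a')$ by drawing $a'\sim\pi(\cdot|s')$. We write
\[
\Eh_{w}[\psi]=\frac1n\sum_{\D_2}w(x)\,\psi(x,r,x'),\qquad
K=\sum_{\pi\in\Pi}|\W_\pi|^2,\qquad
\xi=\sqrt{\frac{C\log(2K/\delta)}{n}} .
\]
The number $\kappa$ is a sufficiently large absolute constant.

\begin{algorithm}[htb]
\caption{ROPO: Ratio-Only Policy Optimization}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\Pi$, $(\W_\pi)$, batches $\D_1,\D_2$, parameters $C,\tau,\delta$
\FOR{each $\pi\in\Pi$ and $w\in\W_\pi$}
\STATE $\wb\leftarrow\min(w,C)$. Reject $(\pi,\wb)$ if $|\Eh_{\wb}[1]-1|>\kappa\xi$.
\FOR{each rival $u\in\W_\pi$ that is finite at every $x$ in $\D_1$}
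\STATE $Y\leftarrow\log(\wb/u)$ on $\X_\pi$
\STATE $y\leftarrow$ a median of $Y(x)$ over $\D_1$ with weights $\wb(x)$, or $0$ if all weights vanish
\STATE $f\leftarrow\clip(Y-y)$, \ $\hat N\leftarrow\Eh_{\wb}[f-f']$, \
$\hat V\leftarrow\Eh_{\wb}[(f-f')^2]$, \ $\hat M\leftarrow\Eh_{\wb}[f^2]$
\STATE Reject $(\pi,\wb)$ if $\hat N>\hat V/20+\kappa\xi^2$ or $\hat M>\kappa\tau^2(\hat V+\xi^2)$.
\ENDFOR
\ENDFOR
\RETURN a surviving pair $(\ph,\hat w)$ with the largest $\Eh_{\hat w}[r]$, or any pair if none survives
\end{algorithmic}
\end{algorithm}

The output can be deployed in two ways. The first is to run $\ph$. The second applies when $\nu$
is stationary for a behavior policy $\mu$ with mixing time $t_\mu$, and uses $\hat w$ to decide
when to hand control to $\ph$. For $\xi<1$ set
\[
t_0=t_\mu\lceil\log_2(C/\xi)\rceil,\quad J=\lceil2C\log(1/\xi)\rceil,\quad T_0=J(t_0+1),\quad
H=T_0+\big\lceil\sqrt{T_0/\tau}\,/\xi\big\rceil .
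\]
The \emph{restart policy} works in cycles of $H$ steps. A cycle begins with at most $J$ trials. A
trial follows $\mu$ for $t_0+1$ steps and succeeds with probability $\hat w(x)/C$, where $x$ is its
last state-action pair. After the first success, the policy follows $\ph$ until the cycle ends. If
all trials fail, it follows $\mu$. It does not learn during deployment.

\section{CONVERGENCE RESULTS}

We first show why two modes of deployment are needed. We then give the main guarantee, its
counterpart under a second moment bound, and an efficient estimator for log-linear ratios.

\paragraph{A hard example for policies in the class}
Take a good state with reward $1$, a trap with reward $0$, and two actions. Both actions lead from
the good state to the trap with probability $\eta$. One of them leaves the trap with probability
$1/2$, and the other with probability $\eta^2$. Let $\mu$ be uniform, and let $\Pi$ contain the
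two constant policies. For small $\eta$, the better policy has a bounded ratio, a bounded mixing
time and average reward near $1$. The other has average reward near $0$. When $n\ll1/\eta$, the
data are unlikely to visit the trap, and then the two cannot be told apart. So a guarantee for a
member of $\Pi$ must involve more than the comparator, even with two states.

\paragraph{Guarantees for ROPO}
\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:real} hold, and let $\xi$ be smaller than a suitable absolute constant.
With probability at least $1-\delta$, the following hold for every $\pi\in\Pi_\infty(C,\tau)$.
\begin{enumerate}[label=(\alph*),nolistsep]
\item The policy $\ph$ satisfies $R^\pi-R^{\ph}\lesssim\tau\xi+\tau_{\ph}\,\tau\,\xi^2$.
\item If $\nu$ is stationary for $\mu$, then from any start the expected average reward of the
restart policy over each cycle is at least
\[
R^\pi-c\,\xi\big(\tau+\sqrt{\tau\,C\,t_\mu}\,\log n\big).
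\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. If all policies in $\Pi$ have mixing constant at most
$\tau$, part (a) gives error $\varepsilon$ from
\[
n\asymp\frac{C\tau^2}{\varepsilon^2}\log\frac{2K}{\delta}
\]
transitions. The same number suffices if the other policies have mixing constants as large as
$\tau/\varepsilon$. Part (b) assumes nothing about the other policies beyond
Assumption~\ref{as:real}, and it retains the rate $n^{-1/2}$ up to a logarithm. Neither part needs
data from the start distribution. Both tolerate a multiplicative error $e^{\pm\eta}$ in the
ratios, at the price of replacing $\xi$ by $\xi+\eta$ (Appendix~\ref{app:main}).

\citet{liu19} bound the second moment of the ratio. For this case we run the test at several
scales $\lambda$, as described in Appendix~\ref{app:l2}.

\begin{theorem}\label{thm:l2}
Let Assumption~\ref{as:real} hold and $n\ge2$. Given $\sigma,\tau,\delta$, a variant of ROPO
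returns $\ph\in\Pi$ such that, with probability at least $1-\delta$, every
$\pi\in\Pi_2(\sigma,\tau)$ satisfies
\[
R^\pi-R^{\ph}\lesssim\tau\,(\tau\log n+\tau_{\ph})\,\sigma\sqrt{\frac{\log(Kn/\delta)}{n}} .
\]
\end{theorem}

\paragraph{An efficient estimator}
ROPO enumerates its classes. For a log-linear class, the unclipped test function is linear in the
parameters, and this leads to a one-pass method. Let $\nu(ds,a)=\nu(ds)\mu(a|s)$, and suppose that
$\pi(a|s)=\rho(s,a)\mu(a|s)$ for a known $\rho\le\rho_{\max}$. Let $\phi$ map states into the unit
ball of a Hilbert space, and let $d_\beta$ be the state distribution proportional to
$e^{\langle\beta,\phi(s)\rangle}\nu(ds)$. Starting from $\beta_1=0$, update
\[
\beta_{i+1}=\mathrm{Proj}_{\norm{\beta}\le B}\Big(\beta_i+\alpha\,
e^{\langle\beta_i,\phi(s_i)\rangle}\rho(s_i,a_i)\big(\phi(s_i')-\phi(s_i)\big)\Big),
\qquad \alpha=\frac{B}{2e^B\rho_{\max}\sqrt n}.
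\]

\begin{theorem}\label{thm:sgd}
If the state marginal of $d^\pi$ is $d_{\beta^*}$ with $\norm{\beta^*}\le B$, then
\[
\frac1n\sum_{i=1}^n\E\norm{d_{\beta_i}-d_{\beta^*}}^2
\le\frac{4\tau_\pi^2Be^{2B}\rho_{\max}}{\sqrt n}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:sgd}. The rate is slower than that of ROPO and needs two-sided
bounds on the ratio. It shows that the accurate ratios assumed by \citet{liu19} can be computed in
polynomial time in this model, with no discount and no discriminator.

\section{LOWER BOUNDS}

This section answers two questions:
\begin{enumerate}[nolistsep]
\item Are the dependence on $\tau$ and the positivity assumption necessary?
\item How much would a critic help?
\end{enumerate}
We consider learners that receive $n$ transitions and return $\ph\in\Pi$. The regret is
$\E[\max_{\pi\in\Pi}R^\pi-R^{\ph}]$. In each family below the state space is finite, the classes
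$\Pi$ and $\W_\pi$ are known, and $\nu$ is stationary for a known behavior policy.

\begin{theorem}\label{thm:lower}
Let $C,\sigma,\tau$ exceed suitable absolute constants, and let $n,k\ge1$. There are families of
MDPs in which every policy in $\Pi$ has mixing time and mixing constant at most $\tau$, with the
following properties.
\begin{enumerate}[label=(\alph*),nolistsep]
\item Assumption~\ref{as:real} holds, $\Pi=\Pi_\infty(C,\tau)$, $|\Pi|=2^k$ and $|\W_\pi|=k+1$.
Every learner has worst-case regret at least $c\min\{1,\tau\sqrt{Ck/n}\}$.
\item Assumption~\ref{as:real} holds, $\Pi=\Pi_2(\sigma,\tau)$ and $|\Pi|=|\W_\pi|=2$. Every
learner has worst-case regret at least $c\min\{1,\tau^2\sigma/\sqrt n\}$.
\item Assumption~\ref{as:real} holds except that ratios may vanish. All ratios are at most $4$,
and $|\Pi|,|\W_\pi|\le2$. If $n\le2^{c\tau}$, every learner has worst-case regret at least $c$.
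\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Part (a) matches Theorem~\ref{thm:main}(a) in $C$,
$\tau$, $n$ and the class size, up to a constant. Part (b) matches Theorem~\ref{thm:l2} up to
logarithms. The appendix also shows that (a) persists, up to a factor $\sqrt{\log\tau}$, when the
data form a single trajectory.

\paragraph{The value of a critic}
The instances in (a) are walks with a hidden direction of travel. They mix in about $\tau$ steps,
but a learner who sees only the ratios sees a diffusion that needs about $\tau^2$ steps. A value
function would reveal the direction. The next result shows that a critic saves this factor in
general. Its estimator is a variance-adjusted form of the value interval of \citet{jiang}.

\begin{theorem}\label{thm:critic}
Let Assumption~\ref{as:real} hold, with ratios allowed to vanish. Suppose that for each $\pi$ the
learner also has a finite class $\mathcal H_\pi$ of functions bounded in absolute value by
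$b\ge1$, which contains a solution of $h=r-R^\pi+P_\pi h$. Then there is a learner such that, with
probability at least $1-\delta$, every $\pi$ with $d^\pi(w^\pi>C)=0$ satisfies
\[
R^\pi-R^{\ph}\lesssim
\sqrt{\frac{b\,C}{n}\log\frac{2\sum_{\pi'}|\W_{\pi'}||\mathcal H_{\pi'}|}{\delta}} .
\]
\end{theorem}

The proof is in Appendix~\ref{app:critic}. If the mixing time is at most $\tau$, the solution
$\sum_tP_\pi^t(r-R^\pi)$ is bounded by $O(\tau)$. The sample complexity is then linear in $\tau$.

\section{DISCUSSION}

Several questions remain. We assume a realizable ratio for every policy in the class, including
those that are not covered. Our optimal rates come from enumeration, and the efficient estimator
handles only covered policies. The upper bounds use independent transitions. We also do not know
whether the term $\sqrt{\tau Ct_\mu}$ in the guarantee for the restart policy can be improved.

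In summary, a model of the state distribution correction is by itself enough for batch policy
optimization under the average reward, with coverage of a single policy. For bounded ratios, the
price of having no critic is one factor of the mixing time.

\appendix

\section{Proof of Theorem~\ref{thm:test}}\label{app:test}

Let $m$ be a finite invariant measure and $g$ a bounded function. For $|h|\le1$, invariance gives
$\E_m[gh-gh']=\E_m[(g'-g)h']$. It also gives $\E_m[g-g']=0$. Hence
\begin{equation}\label{eq:flux}
\norm{gm-(gm)P}\le\E_m|g-g'|=2\,\E_m(g-g')_+ .
\end{equation}

\paragraph{Part (i)}
Invariance gives $N=0$. Let $0<d^*(A)\le3/4$ and $q=d^*(\cdot\,|A)$. Then
$\norm{q-d^*}=2(1-d^*(A))\ge1/2$. By \eqref{eq:mix} and \eqref{eq:flux},
\[
d^*(A)\le2\tau\,\E_{d^*}|\mathbf 1_A-\mathbf 1_A'| .
\]
For $t>0$, the sets $\{f|f|>t\}$ and $\{f|f|<-t\}$ have mass at most $3/4$. Applying the last
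inequality to both and integrating over $t$ gives
\[
M\le2\tau\,\E_{d^*}\big|f|f|-f'|f'|\big|
\le2\tau\,\E_{d^*}\big[|f-f'|\,(|f|+|f'|)\big]\le4\tau\sqrt{VM}.
\]
Therefore $M\le16\tau^2V$.

\paragraph{Part (ii)}
Put $m=e^yd^*$ and $Z=Y-y$, so that $m$ is invariant and $d=e^Zm$. Since
$\E_m[e^{\lambda f}-e^{\lambda f'}]=0$,
\[
N=\E_m\Big[e^Z(f-f')-\frac{e^{\lambda f}-e^{\lambda f'}}{\lambda}\Big]
=\E_m\Big[\int_{f'}^{f}(e^Z-e^{\lambda t})\,dt\Big].
\]
If $f>f'$, then $f>-1$ and so $Z\ge\lambda f$. For $t\in[f',f]$ we have $\lambda(f-t)\le2$, and
\[
e^Z-e^{\lambda t}\ge e^Z\big(1-e^{-\lambda(f-t)}\big)\ge\tfrac25e^Z\lambda(f-t).
\]
If $f<f'$, then $f<1$ and so $Z\le\lambda f$. For $t\in[f,f']$,
\[
e^{\lambda t}-e^Z\ge e^Z\big(e^{\lambda(t-f)}-1\big)\ge e^Z\lambda(t-f),
\]
which also holds when $Z=-\infty$. In both cases the inner integral is at least
$e^Z\lambda(f-f')^2/5$. Integrating against $m$ proves the claim.

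\paragraph{Part (iii)}
Let $g=1-f^2$ and $q=gm$. On $\{|Z|\ge1\}$ we have $q=0$ and $|f|=1$. On $\{|Z|<1\}$ we have
$f=Z$ and $q=(1-Z^2)e^{-Z}d$, where
\[
|(1-Z^2)e^{-Z}-1|\le|e^{-Z}-1|+Z^2\le3|Z| .
\]
Thus $\norm{q-d}\le3\,\E_d|f|$. Next, $g>g'$ implies $g>0$, and hence $e^{-Z}<e$. Also
$g-g'\le2|f||f-f'|+(f-f')^2$. By \eqref{eq:flux} and the Cauchy--Schwarz inequality,
\[
\norm{q-qP}\le2e\,\E_d(g-g')_+\le2e\,(2\sqrt{MV}+V)\le11\sqrt{MV}+6V. \qquad\qed
\]

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{Concentration}
Fix a pair $(\pi,\wb)$ and let $d=\wb\nu$. If $|\psi|\le4$, then $\wb\psi$ is bounded by $4C$ and
has variance at most $C\,\E_d\psi^2$. Bernstein's inequality and a union bound give, with
probability at least $1-\delta$,
\begin{equation}\label{eq:bern}
|\Eh_{\wb}[\psi]-\E_d\psi|\lesssim\xi\sqrt{\E_d\psi^2}+\xi^2
\end{equation}
for a bounded number of functions $\psi$ per triple $(\pi,w,u)$. We apply this on $\D_2$,
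conditionally on $\D_1$, to $1$, $r$, $f-f'$, $(f-f')^2$ and $f^2$. We apply it on $\D_1$ to $1$
and to two indicators defined below. By the inequality of arithmetic and geometric means,
\begin{equation}\label{eq:dev}
|\hat N-N|\le\frac{V}{100}+c\xi^2,\qquad
|\hat V-V|\le\frac V2+c\xi^2,\qquad
|\hat M-M|\le\frac M2+c\xi^2 .
\end{equation}
These constants do not depend on $\kappa$.

\paragraph{The comparator survives}
Let $\pi\in\Pi_\infty(C,\tau)$ and $w=w^\pi$, so that $d=d^\pi$. The pair passes line 2 by
\eqref{eq:bern}. Fix a rival, and let $A$ be the union of all sets $\{Y\le t\}$, $t\in\mathbb R$,
whose $d^\pi$-mass is below $1/4$. This set does not depend on the data, and $d^\pi(A)\le1/4$. For
small $\xi$, it carries less than half of the total weight in $\D_1$. The set $\{Y\le y\}$ carries
at least half, so it is not contained in $A$. Hence $d^\pi(Y>y)\le3/4$. Symmetrically,
$d^\pi(Y<y)\le3/4$.

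Theorem~\ref{thm:test}(i) now gives $N=0$ and $M\le16\tau^2V$. By \eqref{eq:dev} we have
$V\le2\hat V+c\xi^2$. Therefore $\hat N\le\hat V/50+c\xi^2$ and
$\hat M\le c\tau^2(\hat V+\xi^2)$. The pair survives when $\kappa$ is large enough.

\paragraph{Every survivor is nearly invariant}
Consider any surviving pair $(\pi,\wb)$, and write $P=P_\pi$. Line 2 and \eqref{eq:bern} give
$|\norm d-1|\lesssim\xi$, and then $|\Eh_{\wb}[r]-d(r)|\lesssim\xi$. Since
$\nu(w^\pi=\infty)=0$, the function $u=w^\pi$ is almost surely one of the rivals. For this rival
$d=e^Yd^\pi$. Indeed, both measures equal $\wb\nu$ on $\{0<w^\pi<\infty\}$, and both vanish on
$\{w^\pi=\infty\}$. This is where positivity is used. Theorem~\ref{thm:test}(ii), line 7 and
\eqref{eq:dev} give
\[
\frac V5\le N\le\frac{3V}{40}+\frac V{100}+c\xi^2 .
\]
Hence $V\lesssim\xi^2$. The second condition of line 7 then gives $M\lesssim\tau^2\xi^2$, so
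$\E_d|f|\lesssim\tau\xi$. By Theorem~\ref{thm:test}(iii), there is a measure $q$ with
\begin{equation}\label{eq:cert}
\norm{q-d}\lesssim\tau\xi,\qquad\norm{q-qP}\lesssim\tau\xi^2 .
\end{equation}

\paragraph{Part (a)}
From now on $d=\hat w\nu$, $q$ and $P$ refer to the output, and $\pi$ is a comparator. Since the
comparator survives, the selection rule gives $d(r)\ge R^\pi-c\xi$. By homogeneity, \eqref{eq:mix}
gives $\norm{q-\norm q d^{\ph}}\le\tau_{\ph}\norm{q-qP}$. Therefore
\begin{equation}\label{eq:final}
\norm{d-d^{\ph}}\le2\norm{q-d}+|\norm d-1|+\tau_{\ph}\norm{q-qP}.
\end{equation}
Together with \eqref{eq:cert}, this proves (a).

\paragraph{Part (b)}
Markov kernels do not increase the norm. So for all $t\ge0$,
\[
\norm{dP^t-d}\le2\norm{q-d}+t\norm{q-qP}\lesssim\tau\xi+t\tau\xi^2 .
\]
Condition on the history before a trial. The law of its last pair is within $2\xi/C$ of $\nu$.
Multiplying by $\hat w/C\le1$, the law of this pair restricted to success is within $2\xi/C$ of
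$d/C$. So the trial succeeds with probability at least $1/(2C)$, and given success the pair has a
law within $c\xi$ of $d$. In particular, all $J$ trials fail with probability at most $\xi$.

Given a first success in any particular trial, at least $H-T_0$ steps of the cycle remain. Each
has expected reward at least $R^\pi-c(\tau\xi+H\tau\xi^2)$. Rewards are nonnegative, so the
expected average over the cycle is at least
\[
R^\pi-c\,(\tau\xi+H\tau\xi^2+T_0/H).
\]
If $\xi\sqrt{\tau T_0}\le1$, the choice of $H$ makes the loss at most
$c\,\xi(\tau+\sqrt{\tau T_0})$. Otherwise this bound on the loss is trivial. Finally
$T_0\lesssim Ct_\mu\log^2n$. \qed

\paragraph{Misspecification}
Suppose that $\W_\pi$ only contains a function $\tilde w^\pi$ with
$e^{-\eta}w^\pi\le\tilde w^\pi\le e^{\eta}w^\pi$, and that $\tilde w^\pi\le C$ for the comparator.
Then $\tilde w^\pi$ is an exact ratio with respect to the measure
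$\nu_\pi=(w^\pi/\tilde w^\pi)\nu$ on $\X_\pi$. Define $d=\wb\nu_\pi$ in the proof above. For small
$\eta$, replacing $\nu$ by $\nu_\pi$ changes $\E_d\psi$ by at most
$2\eta\sqrt{\norm d\,\E_d\psi^2}$. Moreover $\norm d\lesssim1$ for the comparator and for every
pair that passes line 2. So \eqref{eq:bern} holds for these pairs with $\xi+\eta$ in place of
$\xi$. Also $\norm{d-\wb\nu}\lesssim\eta$. The proof therefore applies to the algorithm run with
$\xi+\eta$.

\section{Proof of Theorem~\ref{thm:l2}}\label{app:l2}

In this section $L=\log(Kn/\delta)$, $\xi=\sigma\sqrt{L/n}$ and $C=\sigma^2/\xi$. We may assume
that $\xi$ is small, since the claim is otherwise trivial. Let $\Lambda$ contain the scales
$1,\frac12,\frac14,\dots$, down to the first that is at most $\xi$. Define $\wb$, the rivals, $Y$
and $y$ as in Algorithm~\ref{alg}, and let $f_\lambda=\clip((Y-y)/\lambda)$. A pair survives if
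\[
\frac1n\sum_{\D_2}\wb(x)^2\le\kappa\sigma^2,\qquad|\Eh_{\wb}[1]-1|\le\kappa\xi,\qquad
\hat N_\lambda\le\kappa\xi,\qquad\hat M_\lambda\le\kappa\tau^2(\hat V_\lambda+\xi)
\]
for all rivals and all $\lambda\in\Lambda$. We return the survivor with the largest
$\Eh_{\wb}[r]$.

Note that $C^2L/n=\sigma^2$ and $CL/n=\xi$. Bernstein's inequality therefore gives two facts, for
all pairs at once, with probability at least $1-\delta$. The empirical second moment of $\wb$ is
within $\nu(\wb^2)/2+c\sigma^2$ of $\nu(\wb^2)$. Each of the other averages is within
$c\sqrt{\nu(\wb^2)L/n}+c\xi$ of its mean. The latter error is $O(\xi)$ for the comparator and for
every survivor.

For the comparator, $\norm{d-d^\pi}=\nu((w^\pi-C)_+)\le\sigma^2/C=\xi$. So its weighted averages
are within $c\xi$ of their values under $d^\pi$. The median argument of Appendix~\ref{app:main}
applies, and Theorem~\ref{thm:test}(i) shows that the comparator survives.

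For a survivor, take its true ratio as the rival. Theorem~\ref{thm:test}(ii) gives
$V_\lambda\lesssim\xi/\lambda$, and then $M_\lambda\lesssim\tau^2\xi/\lambda$. Since
$d(|Y-y|\ge\lambda)\le M_\lambda$,
\[
\E_d|f_1|\le\xi\norm d+\sum_{\lambda\in\Lambda}2\lambda M_\lambda\lesssim\tau^2\xi\log n .
\]
Theorem~\ref{thm:test}(iii) gives a measure $q$ with $\norm{q-d}\lesssim\tau^2\xi\log n$ and
$\norm{q-qP}\lesssim\tau\xi$. The output satisfies $d(r)\ge R^\pi-c\xi$ as before, and
\eqref{eq:final} completes the proof. \qed

\section{Proof of Theorem~\ref{thm:sgd}}\label{app:sgd}

Here $P$ is the state kernel of $\pi$ and $d^*=d_{\beta^*}$. Inequality \eqref{eq:mix} holds for
state distributions, because appending an action drawn from $\pi$ preserves distances. Let $G_i$
be the vector multiplied by $\alpha$ in the update, so that $\norm{G_i}\le G:=2e^B\rho_{\max}$.
Expanding $\norm{\beta_{i+1}-\beta^*}^2$ and summing over $i$ gives
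\[
\sum_{i=1}^n\langle\beta^*-\beta_i,G_i\rangle\le\frac{B^2}{2\alpha}+\frac{\alpha nG^2}{2}=BG\sqrt n .
\]
Let $d=d_{\beta_i}$. Then $d=e^Yd^*$, where $Y$ equals $\langle\beta_i-\beta^*,\phi\rangle$ plus a
constant. Given $\beta_i$, the $i$th summand has expectation
$\nu(e^{\langle\beta_i,\phi\rangle})\,\E_d[Y-Y']$, and the first factor is at least $e^{-B}$. By
the data processing inequality and Pinsker's inequality,
\[
\E_d[Y-Y']=\KL(d\,\|\,d^*)-\KL(dP\,\|\,d^*)+\KL(dP\,\|\,d)
\ge\tfrac12\norm{dP-d}^2\ge\frac{\norm{d-d^*}^2}{2\tau_\pi^2}.
\]
Combining the two displays proves the claim. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{Hiding part of the state}
We describe each instance on latent states $(o,v)$, where $o$ is visible and $v$ ranges over a
finite set $\mathcal V_o$. The rewards, policies and ratio classes will depend on the state only
through $o$. The actual state is $(o,e)$ with a label $e\in[E]$, where $E$ is a large multiple of
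all the $|\mathcal V_o|$. For each $o$, the labels are partitioned uniformly at random into equal
classes indexed by $\mathcal V_o$. This partition is part of the instance. After each transition,
the label is drawn uniformly from the class of the new latent state. The encoding preserves
ratios, average rewards and mixing times.

Condition on the latent data. As $E\to\infty$, the labels attached to each $o$ are distinct with
probability tending to one. Given this event, they are uniformly distributed among distinct
sequences, by symmetry. So up to an error in total variation that we can make arbitrarily small,
the labels are independent noise. It therefore suffices to consider learners that see only the
visible parts of the states.

\paragraph{A walk with a hidden direction}
Let $\ell\ge8$. The latent state has a visible position $i\in[\ell]$ and a hidden direction
$v\in\{\pm1\}$. The reward is $i/\ell$. For $|\theta|\le1/\ell$, the kernel $Q_\theta$ makes one
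of three moves.
\begin{itemize}[nolistsep]
\item With probability $(1+v\theta)/2$ it \emph{advances} to $(i+v,v)$. If $i+v\notin[\ell]$, the
advance is \emph{blocked} and leads to $(i,-v)$.
\item With probability $1/\ell-v\theta/2$ it \emph{turns} to $(i,-v)$.
\item With probability $1/2-1/\ell$ it \emph{stays}.
\end{itemize}
The kernel is affine in $\theta$. Let $p_\theta$ be the distribution on $[\ell]$ proportional to
$(\frac{1+\theta}{1-\theta})^i$. Then $p_\theta$ with a uniform direction is invariant. Indeed,
relative to the mass of $(i,v)$, the inflow is $(1-v\theta)/2$ from advances and
$1/\ell+v\theta/2$ from turns, and the outflow is $1/2+1/\ell$.

We have $1/8\le\ell p_\theta\le8$. The average reward $R(\theta)$ therefore satisfies
\begin{equation}\label{eq:slope}
R'(\theta)=\frac{2\,\mathrm{Var}_{p_\theta}(i)}{(1-\theta^2)\,\ell}\ge c\,\ell .
\end{equation}

To bound the mixing time, identify $(i,+1)$ with $i$ and $(i,-1)$ with $1-i$, modulo $2\ell$. An
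advance maps $z$ to $z+1$, and a turn maps $z$ to $1-z$. Run $Q_0$ for $4\ell$ steps from $z$.
With probability at least $c$ there is exactly one turn. Given this, the number $A$ of advances is
binomial with $4\ell-1$ trials and success probability in $[1/2,4/7]$. So with probability at
least $c$, $A$ is at least $\ell$ and has a prescribed parity. Given the sequence of other moves,
the time of the turn is uniform. Hence the number $A_1$ of advances before it takes each value in
$\{0,\dots,A\}$ with probability at least $1/(4\ell)$. The final state is $1-z+A-2A_1$. Thus every
state is reached with probability at least $c/\ell$.

The same conclusion holds for any kernel whose advance and stay probabilities are at least
$1-O(1/\ell)$ times those of $Q_0$, and whose turn probability is at least $1/(4\ell)$. This is
because each path with one turn loses only a constant factor. All such kernels have mixing time
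$O(\ell)$. In parts (a) and (b) we take $\ell=\lfloor c\tau\rfloor$ with $c$ small.

\paragraph{Part (a)}
Add a visible context $j\in[k]$, drawn uniformly and independently at each step. The actions are
$-1,0,1$. The instance is indexed by $u\in\{\pm1\}^k$, and action $a$ in context $j$ applies
$Q_{\Delta au_j}$, where $\Delta\le1/\ell$. For $b\in\{\pm1\}^k$, the policy $\pi_b$ plays $b_j$.
It induces $Q_\theta$ with $\theta=\Delta\langle b,u\rangle/k$.

The behavior policy plays each of $\pm1$ with probability $\alpha=8/C\le1/4$. It induces $Q_0$, so
its stationary distribution is uniform. The ratio of $\pi_b$ on $\X_{\pi_b}$ is
$\ell p_\theta(i)/\alpha$, which is positive and at most $C$. Since $\theta$ takes $k+1$ values,
$k+1$ functions realize it in all instances.

Given $(i,j,a)$, the position moves to $i\pm1$ with probability $(1\pm\Delta au_j)/4$ when that
position exists, and otherwise remains $i$. So changing one coordinate of $u$ changes the law of
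the visible batch by at most $cn\alpha\Delta^2/k$ in relative entropy. Take
$\Delta=\min\{1/\ell,c\sqrt{k/(\alpha n)}\}$ with $c$ small, and draw $u$ uniformly. By Pinsker's
inequality, any learner gets each coordinate wrong with probability at least $1/3$. By
\eqref{eq:slope}, each wrong coordinate costs at least $c\ell\Delta/k$. The regret is at least
$c\ell\Delta$, as claimed.

\paragraph{Part (a) for a single trajectory}
Add a visible clock modulo $h=1+\lceil\log_2\ell\rceil$. When the clock is $0$, the dynamics are as
above, and we call the step active. At other times the position is frozen. The actions $\pm1$ then
keep the direction, and action $0$ redraws it uniformly. The invariant distributions acquire a
uniform clock, and the ratios are unchanged.

The chain is now periodic, but its mixing constant is $O(h\ell)$. To see this, let $\bar P$ be the
average of $h$ consecutive powers of $P_\pi$, starting from the power $h(4\ell+1)$. The bound above
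gives $\bar P(x,\cdot)\ge c\,d^\pi$ for all $x$. Hence
$\norm{q-d^\pi}\le O(h\ell)\norm{q-qP_\pi}+(1-c)\norm{q-d^\pi}$.

Let the data be one stationary trajectory of length $n$. Condition on the clock, contexts and
actions, whose law does not depend on $u$. Whenever the $h-1$ actions after an active step are all
nonzero, reveal to the learner the direction after that step. This event has probability at most
$1/\ell$ and is independent of the context and action of the active step. Before each active step,
the direction is now either known or uniform given the past. An active step in context $j$ with a
nonzero action contributes $O(\ell\Delta^2)$ to the relative entropy for coordinate $j$ if the new
direction is revealed, and $O(\Delta^2)$ otherwise. Other steps contribute nothing. The total is
$O((n/h+1)\alpha\Delta^2/k)$. With $h\ell\asymp\tau$, the previous argument gives regret at least
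$c\min\{1,\tau\sqrt{Ck/(n\log\tau)}\}$.

\paragraph{Part (b)}
Let $\widetilde Q_\theta$ differ from $Q_\theta$ as follows. Turns have probability $1/\ell$,
blocked advances have probability $1/2$, and the remaining probability goes to staying. It is
affine in $\theta$, and $\widetilde Q_0=Q_0$. When the direction is uniform, $\widetilde Q_\theta$
and $Q_\theta$ give the same law for the next position. If one unit of mass is placed on every
latent state, a step of $\widetilde Q_\theta$ adds $\theta/2$ to each state at position $\ell$,
removes $\theta/2$ from each state at position $1$, and changes nothing else.

Fix $0<\theta\le1/\ell$. There is an action \emph{wait}, which leaves the latent state unchanged.
For $b\in\{1,2\}$ there are actions $\mathit{forward}_b$, $\mathit{back}_b$ and
$\mathit{jump}_b$. The instance is indexed by $u\in\{1,2\}$.
\begin{itemize}[nolistsep]
\item For $b=u$, these actions apply $Q_\theta$, apply $Q_{-\theta}$, and wait.
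\item For $b\ne u$, they apply $\widetilde Q_\theta$, apply $\widetilde Q_{-\theta}$, and exchange
positions $1$ and $\ell$ while keeping the direction.
\end{itemize}
Let $\omega=\theta/(2+\theta)$. The policy $\pi_b$ plays $\mathit{forward}_b$ with probability
$1-\omega$. Otherwise it plays $\mathit{jump}_b$ at position $\ell$ and waits elsewhere. Both
policies have mixing time $O(\ell)$. The invariant law of $\pi_u$ is $p_\theta$ with a uniform
direction. That of the other policy is uniform, since its jumps carry back exactly the surplus
$(1-\omega)\theta/2=\omega$. By \eqref{eq:slope}, $\pi_u$ is better by at least $c\ell\theta$.

The behavior policy plays each forward and back action with probability $1/8$. At positions $1$
and $\ell$ it plays each jump with probability $\zeta=128\omega^2/(\ell\sigma^2)$. Otherwise it
waits. Each pair of forward and back actions averages to $Q_0$, and the exchange is symmetric. So
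the stationary distribution is uniform in both instances.

The ratio of $\pi_b$ is $\ell p(i)\pi_b(a|i)/\mu(a|i)$, where $p$ is $p_\theta$ or $p_0$. It is
positive on $\X_{\pi_b}$, and two functions realize it. For $\sigma\ge12$, its second moment is at
most
\[
8\Big(8+4\omega^2+\frac{8\omega^2}{\ell\zeta}\Big)\le72+\frac{\sigma^2}2\le\sigma^2 .
\]
The batch contains a jump with probability at most
$4n\zeta/\ell\le128\,n\theta^2/(\ell\sigma)^2$. This is at most $1/2$ for
$\theta=\min\{1/\ell,\ell\sigma/(16\sqrt n)\}$. Given that there is no jump, the visible data have
the same law in both instances. The regret is therefore at least $c\ell\theta$, as claimed.

\paragraph{Part (c)}
The latent states are $G,T_0,\dots,T_m$, with $m=\lfloor\tau/2\rfloor-2$. The instance is indexed
by $u\in\{0,1\}$. The visible part of a state is its reward, which is $u$ at $G$ and $1-u$ at every
$T_j$. The action \emph{go} maps $T_j$ to $T_{j+1}$ for $j<m$, and maps $T_m$ and $G$ to $G$. The
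action \emph{reset} leads to $G$ or $T_0$ with equal probability. The behavior policy $\mu$ is
uniform, so $\nu(T_j)=2^{-j-2}$ and $\nu(G)=1/2+2^{-m-2}$.

Let $\Pi$ contain $\mu$ and the policy that always plays go. Their mixing times are at most $m+1$.
The first has ratio $1$ and average reward within $2^{-m-2}$ of $1/2$. The second has average
reward $u$. Its ratio is $2/\nu(G)\le4$ on states with reward $u$ and zero on the others, so two
functions realize it.

In both instances, a visible transition is within $O(2^{-m})$ in total variation of the following
law: the current reward is uniform, go preserves it, and reset redraws it uniformly. This law does
not depend on $u$. So for $n\le c\,2^m$, every learner chooses the worse policy with probability at
least $1/3$ in one of the instances, and then loses at least $1/4$. \qed

\section{Proof of Theorem~\ref{thm:critic}}\label{app:critic}

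Let $\xi^2=(C/n)\log(2\sum_\pi|\W_\pi||\mathcal H_\pi|/\delta)$. We may assume that $\xi\sqrt b$
is small. Put $\alpha=\xi/\sqrt b$, so that $\alpha b\le1$. For $h\in\mathcal H_\pi$ define
\[
\psi_h=(h'-h)-2\alpha(h'^2-h^2)+\alpha(h'-h)^2 .
\]
Among the pairs $(\pi,\wb)$ with $|\Eh_{\wb}[1]-1|\le\kappa\xi$, the learner maximizes the score
$\min_{h\in\mathcal H_\pi}\Eh_{\wb}[r+\psi_h]$.

Let $d=\wb\nu$ and $V_h=\E_d(h'-h)^2$. We have $|\psi_h|\le7|h'-h|\le14b$. By Bernstein's
inequality, with probability at least $1-\delta$ all triples $(\pi,w,h)$ satisfy
\[
|\Eh_{\wb}[\psi_h]-\E_d\psi_h|\le c\,\xi\sqrt{V_h}+c\,b\xi^2\le\alpha V_h+c\,\xi\sqrt b ,
\]
and \eqref{eq:bern} holds for $\psi=1$ and $\psi=r$. In particular the comparator is eligible, and
every eligible pair has $|\norm d-1|\lesssim\xi$ and $|\Eh_{\wb}[r]-d(r)|\lesssim\xi$.

For the comparator, $d=d^\pi$ is invariant, so $\E_d\psi_h=\alpha V_h$ for every $h$. Its score is
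therefore at least $R^\pi-c\,\xi\sqrt b$.

For the output, take the $h\in\mathcal H_{\ph}$ with $P_{\ph}h-h=R^{\ph}-r$. Then
$\E_d[r+h'-h]=\norm dR^{\ph}$, and
\[
\E_d[h'^2-h^2]=V_h+2\,\E_d[h\,(R^{\ph}-r)]\ge V_h-2b\norm d .
\]
Hence $\E_d[r+\psi_h]\le\norm d(R^{\ph}+4\alpha b)-\alpha V_h$. The score of the output is thus at
most $R^{\ph}+c\,\xi\sqrt b$. Comparing the two scores proves the theorem. \qed

\end{document}
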